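# Observability of Neural Networks: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove by one contraction argument that, for the usual activation functions, all but a vanishing fraction of discrete-time analog networks with thresholds are observable. We also prove that a generic boolean network is observable. These statements correct a theorem of Garzon and Botelho, which cannot be proved at full strength because it is false. Some boolean networks are not observable, and for every sigmoid the nonobservable networks of large size contain an open set.

## 1 INTRODUCTION

A simulated network commits a small error at every step. The network is called *observable*, or said to have the *shadowing property*, if every sufficiently accurate simulation stays close to an exact orbit forever. Hyperbolic systems have this property (Bowen, 1978). A fold in an interval map can destroy it (Coven, Kan & Yorke, 1988), and it fails on some open sets of smooth maps (Yuan & Yorke, 2000; Bonatti, Díaz & Turcat, 2000).

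The main theorem of Garzon & Botelho (1993, Theorem 2.1) asserts observability for all analog networks outside a negligible fraction, and for all locally finite boolean networks. It leaves "negligible fraction" undefined. The sigmoidal case is argued by treating a change of gain as a conjugacy, so that every network becomes a contraction. This cannot be right, since $x\mapsto\tanh 2x$ has three fixed points. The saturated-linear case is deferred to a preprint. The journal version of the boolean case (Botelho & Garzon, 1994) received an erratum in 1997, whose text we have not seen.

**The theorem as stated is false, so we prove a corrected version.** The boolean assertion fails outright. The analog assertion fails if "negligible" means of measure zero or meagre. It holds for the usual activations if thresholds are allowed and "fraction" means the limiting proportion of parameters in a large box. One proof then covers hard thresholds, sigmoids and saturated-linear maps, using little more than the contraction principle. We know of no earlier correct proof for the continuous activations.

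Several ideas are borrowed. Finding a tracing orbit as a fixed point in a sequence space is standard (Pilyugin, 1999), and working near infinite gain is in the spirit of the anti-integrable limit (Aubry & Abramovici, 1990). Our contribution there is the use of hyperplanes in general position to set up the contraction. The sigmoidal counterexample combines a fold with the classical semiconjugacy to angle doubling. It is realized by a weight matrix of low rank, as in Garzon & Botelho (1999), through the duality method of Cybenko (1989) and Hornik (1991). The boolean counterexample is a rule of Gilman (1987). We recall its lack of shadowing from Kůrka (2003) and claim no novelty for it.

Section 2 states the results. Sections 3 and 4 treat analog and boolean networks, and section 5 lists the cases left open.

## 2 DEFINITIONS AND MAIN RESULTS

Let $T$ be a self-map of a metric space $(X,d)$. A *$\delta$-pseudo-orbit* is a sequence $(x^k)_{k\ge0}$ with $d(Tx^k,x^{k+1})<\delta$ for all $k$. A point $z$ *$\epsilon$-traces* it if $d(T^kz,x^k)<\epsilon$ for all $k$.

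**Definition 2.1** *$T$ is observable if for each $\epsilon>0$ there is $\delta>0$ such that every $\delta$-pseudo-orbit is $\epsilon$-traced by a point of $X$.*

An *analog network* with $n$ cells is a map

$$T(x)=\sigma(Wx-\theta)$$

of the cube $X=[\alpha,\beta]^n$, with the maximum norm $|\cdot|$. The activation $\sigma$ acts coordinatewise and has limits $\alpha<\beta$ at $-\infty$ and $+\infty$. We consider three kinds:

- the *hard threshold*, equal to $1$ for $u\ge0$ and to $0$ otherwise;
- *sigmoids*, meaning bounded, strictly increasing $C^1$ functions;
- the *saturated-linear* map $\min(1,\max(0,u))$.

A sigmoid is *regular* if $\sigma'>0$ and $u\sigma'(u)\to0$ as $|u|\to\infty$. The logistic map, $\tanh$ and $\arctan$ are regular. Garzon and Botelho take $\theta=0$ for continuous activations, so we keep track of that case too.

The *fraction* of a set $E\subset\mathbf R^N$ of parameters is

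$$\limsup_{\mu\to\infty}\ \frac{\operatorname{vol}(E\cap[-\mu,\mu]^N)}{(2\mu)^N},$$

where vol is outer Lebesgue measure. Boolean networks and their topology are defined in section 4.

**Theorem 2.1**

*(a) Fix $n$, and let $\sigma$ be the hard threshold, a regular sigmoid or the saturated-linear map. The parameters $(W,\theta)$ of nonobservable networks have fraction zero. If $\alpha\beta\ne0$, as for $\tanh$ and $\arctan$, the same holds for the matrices $W$ with $\theta=0$ fixed.*

*(b) All finite boolean networks are observable, and so are all infinite locally finite ones outside a meagre set.*

The next theorem explains the departures from the original statement. It is not used in proving Theorem 2.1.

**Theorem 2.2**

*(a) For every sigmoid and all large $n$, there is a parameter $(W_0,0)$ with a neighborhood consisting of nonobservable networks.*

*(b) For the saturated-linear map with $\theta=0$ and $n\ge2$, the nonobservable matrices contain an open set of fraction $4^{-n}$.*

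*(c) Some locally finite boolean network is not observable.*

## 3 ANALOG NEURAL NETWORKS

We first give the argument common to all activations, then take the three kinds in turn. Put $v(x)=Wx-\theta$ and consider the $3n$ affine functions

$$x_i-\alpha,\qquad x_i-\beta,\qquad v_i(x)\qquad(1\le i\le n).\tag{1}$$

Call $(W,\theta)$ *generic* if every subfamily of (1) with a common zero has linearly independent linear parts.

**Lemma 3.1** *The nongeneric parameters lie in the zero set of a nonzero polynomial. If $\alpha\beta\neq0$, the polynomial remains nonzero on setting $\theta=0$.*

PROOF. A subfamily with a common zero consists of functions $x_j-c_j$ for $j\in S$, where $c_j\in\{\alpha,\beta\}$, and $v_i$ for $i\in P$. Let $D$ be the complement of $S$. The linear parts are independent exactly when the submatrix $W_{PD}$ has independent rows. If $|P|\le|D|$, this can fail only when a minor of $W$ vanishes.

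If $|P|>|D|$, shrink $P$ to size $|D|+1$. The common zero forces

$$\det\,[\,W_{PD}\mid W_{PS}\,c-\theta_P\,]=0 .$$

This determinant is a nonzero polynomial, because $\theta$ can make the last column arbitrary. If $\alpha\beta\ne0$, then $W_{PS}$ can do so as well, since $S\neq\emptyset$. Take the product of all these determinants and all minors of $W$. $\square$

We need only one property of the activation: at high gain its tails are flat and its middle is steep.

**Definition 3.1** *An activation is sharp if, for any $\rho,\eta>0$ and all large $\mu$, the function $s(u)=\sigma(\mu u)$ has these properties:*

*(i) On each of $(-\infty,-\rho]$ and $[\rho,\infty)$, it is $\eta$-Lipschitz and its values are within $\rho$ of $\{\alpha,\beta\}$.*

*(ii) For $J=[\alpha+\rho,\beta-\rho]$, either $s^{-1}(J)$ is empty, or $s:s^{-1}(J)\to J$ is a bijection with $\eta$-Lipschitz inverse.*

**Theorem 3.1** *Let $\sigma$ be sharp and let $K$ be a compact set of generic parameters. For all large $\mu$, every network with parameter in $\mu K$ is observable.*

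PROOF. Call a function in (1) *active* at $x$ if its modulus there is at most $2\rho$. Choose $\rho\in(0,1)$ so that, for every parameter in $K$ and every $x\in X$, the matrix $M$ of linear parts of the active functions has a right inverse of norm at most $1/\rho$.

Such a $\rho$ exists. Otherwise take counterexamples with $\rho\to0$, and pass to a subsequence on which the parameters and points converge and the active subfamily is constant. The limiting subfamily has a common zero, so its matrix has independent rows. The right inverses $M^{\mathsf T}(MM^{\mathsf T})^{-1}$ then eventually exist and are bounded, a contradiction.

In particular $x_i-\alpha$ and $x_i-\beta$ are never both active. If one is, we call coordinate $i$ active.

Let $L\ge1$ bound the operator norm of $W$ on $K$, and put $\eta=\rho/(2L)$. Take $\mu$ large enough for (i) and (ii). Fix $(W,\theta)\in K$, so that the network in question is $T=s\circ v$. Given $\epsilon$, choose $0<r<\min(\epsilon,\rho/L)$ and put $\delta=\rho r/2$.

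Let $(x^k)$ be a $\delta$-pseudo-orbit. Let $Z$ be the space of sequences $(z^k)$ in $\mathbf R^n$ with $|z^k-x^k|\le r$ for all $k$. It is complete in the supremum metric. Given $z\in Z$, we define $\hat z$ by prescribing at $\hat z^k$ the values of the functions active at $x^k$. For each $k\ge0$ and each $i$, write $u=v_i(x^k)$ and use the following table.

| Case | $v_i$ at $x^k$ | Coordinate $i$ at $x^{k+1}$ | Prescription |
|---|---|---|---|
| flat | inactive | active | $\hat z^{k+1}_i=s(v_i(z^k))$ |
| steep | active | inactive | $v_i(\hat z^k)=s^{-1}(z^{k+1}_i)$ |
| corner | active | active | $v_i(\hat z^k)=u$ and $\hat z^{k+1}_i=s(u)$ |

There is no fourth case. Indeed, if $|u|>2\rho$, then (i) puts $x_i^{k+1}$ within $\rho+\delta<2\rho$ of $\alpha$ or $\beta$. For the coordinates active at $x^0$, prescribe $\hat z^0_i=x^0_i$. Each active function at each time now has exactly one prescribed value.

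In the flat case $|v_i(z^k)-u|\le Lr<\rho$, so both numbers lie in one half-line of (i). In the steep case $s(u)$ and $z_i^{k+1}$ lie in $J$, so (ii) applies. In every case, therefore, the prescribed value is an $\eta L$-Lipschitz function of $z$. It differs from the value on the pseudo-orbit by at most $\delta+\eta Lr=\rho r$.

Let $d^k(z)$ be the vector of these differences at time $k$, and let $R_k$ be the right inverse at $x^k$ (zero if nothing is active). Then

$$\hat z^k=x^k+R_k\,d^k(z)$$

meets all the prescriptions. Since $\|R_k\|\le1/\rho$, the map $z\mapsto\hat z$ sends $Z$ into itself with Lipschitz constant at most $\eta L/\rho=1/2$.

At its fixed point, every row of the table gives $z_i^{k+1}=s(v_i(z^k))$. Also $z^0\in X$, because the active coordinates of $x^0$ have not moved and the others have moved by less than $\rho$. So $z^0$ $\epsilon$-traces the pseudo-orbit. $\square$

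PROOF OF THEOREM 2.1(a). Each of the three subsections below opens by checking sharpness. By Lemma 3.1, the nongeneric parameters lie in a closed null set. Hence compact sets $K$ of generic parameters fill $[-1,1]^N$ up to an arbitrarily small proportion. For large $\mu$, the set $\mu K$ fills the same proportion of $[-\mu,\mu]^N$ and consists of observable networks. If $\alpha\beta\neq0$, this argument also works within the subspace $\theta=0$. $\square$

*Remark.* Theorem 2.1(a) also holds with state space $\mathbf R^n$. Choose $K$ with all $W$ invertible, and take $\rho\le\min_K\|W^{-1}\|^{-1}$. Run the compactness step on the closed $1$-neighborhood of $X$, and let only the $v_i$ be active at time $0$. The counterexamples below apply to either state space.

### 3.1 HARD-THRESHOLD ACTIVATION FUNCTIONS

Here $s=\sigma$ is constant on both half-lines and takes no value in $J$, so $\sigma$ is sharp. Scaling the parameters does not change the network. Thus every generic network is observable, and in this case the exceptions have measure zero.

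### 3.2 SIGMOIDAL ACTIVATION FUNCTIONS

A regular sigmoid is sharp. On each half-line $|u|\ge\rho$, the function $s$ tends uniformly to $\alpha$ or $\beta$, and

$$s'(u)\le\rho^{-1}\sup_{|t|\ge\mu\rho}|t|\sigma'(t)\longrightarrow0 .$$

Moreover $s^{-1}=\sigma^{-1}/\mu$, and $\sigma^{-1}$ is Lipschitz on $J$.

The rest of this subsection proves Theorem 2.2(a), with $\sigma$ any sigmoid. We need an approximation lemma that uses no thresholds.

**Lemma 3.2** *The functions $u\mapsto\sigma(c\cdot u)$, $c\in\mathbf R^2$, span a dense subspace of $C^1([1,7]^2)$.*

PROOF. We first show that the translates of $g(t)=\sigma(e^t)$ span a dense subspace of $C^1(I)$, for any compact interval $I$. A continuous functional annihilating them gives, after reflection, a compactly supported distribution $\Lambda$ with $\Lambda*g=0$. Hence $\Lambda*g'=0$. Since $g'$ is integrable with positive integral, its Fourier transform is nonzero near $0$. The transform of $\Lambda$ therefore vanishes near $0$, and being entire, it vanishes identically. So the functional is zero, and the Hahn–Banach theorem gives density.

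Substituting $t=\log(c\cdot u)$ shows that the closed span in the lemma contains $(c\cdot u)^m$ whenever $m\ge0$ and $c$ has positive entries. These powers span the polynomials, which are dense. $\square$

PROOF OF THEOREM 2.2(a). We build a network that folds a disk onto an arc and then doubles angles forever. A small error pushes a point past the tip of the fold, where no exact orbit can follow.

*The network.* Identify $\mathbf R^2$ with $\mathbf C$, with its usual modulus, and put $o=4+4i$. Choose a smooth map $F:\mathbf C\to\mathbf C$ with $F(3/8)=0$ and

$$F(w)=e^{-16i|w|^2}\quad(|w|\le\tfrac14),\qquad F(w)=w^2/|w|^2\quad(|w|\ge\tfrac12).$$

On the outer region, $dF/F=2i\operatorname{Im}(dw/w)$. By Lemma 3.2 there are real matrices $A$ and $B$, of sizes $n\times2$ and $2\times n$, such that $G(w)=B\sigma(A(w+o))-o$ satisfies

$$|G-F|<\tfrac1{20}\quad(|w|\le2),\qquad \Big|\frac{dG}G-2i\operatorname{Im}\frac{dw}w\Big|\le\frac1{20}\Big|\frac{dw}w\Big|\quad(\tfrac12\le|w|\le2).\tag{2}$$

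Padding with zeros gives every larger $n$. Put $W_0=AB$ and $\zeta(x)=Bx-o$. The network $T_0(x)=\sigma(W_0x)$ satisfies $\zeta\circ T_0=G\circ\zeta$.

The compact convex set $\zeta(X)$ contains the values of $G$, so it comes within $1/20$ of every point of the unit circle. It therefore contains the disk of radius $19/20$ about $0$. In particular $B$ has a right inverse $B^+$.

Let $\Omega=\{x\in X:\frac12\le|\zeta(x)|\le2\}$. For a tangent vector $\xi$ at $x\in\Omega$, set

$$\omega=B\xi/\zeta(x),\qquad a=\operatorname{Im}\omega,\qquad b=|\operatorname{Re}\omega|+\kappa|\xi| .$$

Since $DT_0(x)$ factors through $B$, we can fix $\kappa>0$ so small that $\kappa|DT_0(x)\xi|\le|\omega|/10$ throughout. We also require $\kappa|B^+w|\le1$ for $|w|\le2$.

Write $a',b'$ for the corresponding quantities of $DT(x)\xi$ at $Tx$. Every network $T$ with parameter near $(W_0,0)$ satisfies

$$|\zeta(Tx)-F(\zeta(x))|<\tfrac1{20}\qquad(x\in X,\ |\zeta(x)|\le2),\tag{3}$$

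$$|a'-2a|+b'\le\tfrac14(|a|+b)\qquad(x\in\Omega).\tag{4}$$

Indeed, by (2), $T_0$ satisfies (3), and it satisfies (4) with $1/5$ in place of $1/4$. Both persist by compactness, taking $|\xi|=1$ in (4). Fix such a $T$.

*Angles.* Let $U$ be the set of $x$ in the range of $T$ with $|\zeta(x)|\le1/4$. By (3), $T(U\cup\Omega)\subset\Omega$. Since $3/8\in\zeta(X)$, there is also $x^*\in U$ with $|\zeta(x^*)|<1/20$. On $U\cup\Omega$ the angular error $\gamma(x)=\operatorname{Arg}[\zeta(Tx)/F(\zeta(x))]$ satisfies $|\gamma|<1/16$.

For $y\in\Omega$ with $\operatorname{Re}\zeta(y)>0$, define

$$\phi_0(y)=\operatorname{Arg}\zeta(y),\qquad\phi_{k+1}(y)=2\phi_k(y)+\gamma(T^ky).$$

Then $\phi_k(y)$ is a continuous choice of argument of $\zeta(T^ky)$, and $|2^{-k}\phi_k-\phi_0|<1/16$. For $x\in U$ we have $\phi_0(Tx)=-16|\zeta(x)|^2+\gamma(x)\in(-\frac{17}{16},\frac1{16})$. Hence

$$\big|\,2^{-k}\phi_k(Tx)+16|\zeta(x)|^2\,\big|<\tfrac18\qquad(x\in U).\tag{5}$$

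*The pseudo-orbit.* Choose $\epsilon$ so that $|x-x'|<\epsilon$ implies $|\zeta(x)-\zeta(x')|<1/12$. Let $\delta>0$ be arbitrary. For $y\in T(U)$ consider the arc

$$y(t)=y+B^+\big((e^{it}-1)\zeta(y)\big),\qquad0\le t\le\tau,$$

along which $\zeta(y(t))=e^{it}\zeta(y)$. The set $T(X)$ is compact and lies in the interior of $X$. So we can fix $\tau\in(0,1/4)$ such that all these arcs stay in $X$, at distance less than $\delta$ from their starting points. They then lie in the domain of the $\phi_k$.

The velocity of each arc has $b\le a=1$. By (4), $b\le a$ implies $a'\ge3a/2$ and $b'\le a'$. Iterating gives $\frac d{dt}\phi_k(y(t))\ge(3/2)^k$.

Choose $m\ge3$ with $(3/2)^m\tau>2$, and let $\Phi=\sup_{x\in U}\phi_m(Tx)$. Pick $x^1\in U$ with $\phi_m(Tx^1)>\Phi-1$. Comparing $x^1$ with $x^*$ in (5) gives $16|\zeta(x^1)|^2<\frac1{25}+\frac38$, so $|\zeta(x^1)|<1/6$.

Let $x^0$ be a preimage of $x^1$. Let $x^2$ be the end of the arc starting at $Tx^1$, and put $x^{k+1}=Tx^k$ for $k\ge2$. This is a $\delta$-pseudo-orbit, and $\phi_m(x^2)>\Phi+1$.

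Suppose that $z$ $\epsilon$-traces it. Then $|\zeta(Tz)|<\frac16+\frac1{12}$, so $Tz\in U$. By the choice of $\epsilon$, each $\Delta_k=\phi_k(x^2)-\phi_k(T^2z)$ is at distance less than $1$ from $2\pi\mathbf Z$. Since $|\Delta_0|<\pi$ and $|\Delta_{k+1}|\le2|\Delta_k|+\frac18$, induction gives $|\Delta_k|<1$ for all $k$. Thus $\phi_m(T^2z)>\Phi$, contradicting the definition of $\Phi$. $\square$

### 3.3 SATURATED-LINEAR ACTIVATION FUNCTIONS

For $\mu\ge1/\rho$, the function $s$ is constant on both half-lines, and its inverse on $J$ is $y\mapsto y/\mu$. So this activation is sharp. The thresholds in Theorem 2.1(a) cannot be omitted here.

PROOF OF THEOREM 2.2(b). Require that $w_{11}>1$ and that all other entries of the first two columns of $W$ be negative. These conditions define an open set of fraction $4^{-n}$.

Let $e_1,e_2$ be the first two unit vectors. For some $\epsilon<1$, the map $T$ vanishes on the $\epsilon$-ball about $e_2$. Every orbit starting in that ball stays at $0$ from time $1$ on. On the other hand, $T(te_1)=\min(1,w_{11}t)\,e_1$ for $t\geq0$. For $0<t<\min(1,\delta)$, the $\delta$-pseudo-orbit

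$$e_2,\ te_1,\ T(te_1),\ T^2(te_1),\ \dots$$

therefore reaches $e_1$, and it is not $\epsilon$-traced. $\square$

## 4 BOOLEAN NETWORKS

Fix a finite set of states, and number the cells $0,1,2,\dots$. A *locally finite boolean network* assigns to each cell a *rule*, consisting of a finite list of input cells and a table giving the next state. Two configurations are at distance $2^{-m}$ if they first differ at cell $m$.

There are countably many rules. We give them the discrete topology and give the set of infinite networks the product topology, which is completely metrizable.

The proof below uses the familiar fact that equicontinuous symbolic systems have shadowing (Delvenne, Kůrka & Blondel, 2006), and reproves the case needed. For generic maps of the Cantor set, see Bernardes & Darji (2012).

PROOF OF THEOREM 2.1(b). In a finite network, every sufficiently accurate pseudo-orbit is an orbit.

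In an infinite network, call $m$ a *cut* if the cells below $m$ read only cells below $m$. In that case, by induction, any $2^{-m}$-pseudo-orbit agrees on those cells with the orbit of its first term. So a network with arbitrarily large cuts is observable.

For each $l$, the networks with a cut beyond $l$ form an open set. This set is also dense. Given finitely many rules, choose $m>l$ beyond all the cells involved, and let the remaining cells below $m$ read only themselves. The intersection of these sets over $l$ has meagre complement. $\square$

PROOF OF THEOREM 2.2(c). Take states $\{0,1\}$ and $T(x)_i=x_{i+1}x_{i+2}$. Each cell is a threshold unit with two weights $1$ and threshold $3/2$. By induction,

$$T^k(x)_i=x_{i+k}\,x_{i+k+1}\cdots x_{i+2k}.\tag{6}$$

Given $\delta$, choose $m\ge1$ with $2^{-m}<\delta$, and let $x$ have its only $0$ at cell $m$. Then $T^{m+1}x$ consists entirely of ones, so it is within $\delta$ of $x$. Repeating the block $x,Tx,\dots,T^mx$ therefore gives a $\delta$-pseudo-orbit. Its cell $0$ shows $1$ at all multiples of $m+1$, and shows $0$ at time $2m+1$.

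A point $z$ that $1$-traces it must reproduce these values. By (6), $z_j=1$ whenever $l(m+1)\le j\le2l(m+1)$ for some $l\ge1$, that is, for all $j>m$. Then $T^{2m+1}(z)_0=1$, a contradiction. $\square$

The example survives if weighted sums must be computed within the state set. Use the states $\mathbf Z/3$ and the activation sending $2$ to $1$ and the other states to $0$. If $z$ traced the periodic pseudo-orbit above, so would the binary configuration $T^{m+1}z$.

## 5 CONCLUSION AND OPEN PROBLEMS

For a fixed number of cells and the usual activations, most networks with large weights and thresholds are observable. The reason is that the $3n$ hyperplanes defined by (1) are usually in general position. For sigmoids, the exceptions can nevertheless fill open sets. Infinite boolean networks are observable generically, but not always. Garzon and Botelho's assertion about linear boolean networks is correct: every continuous endomorphism of a totally disconnected locally compact group has shadowing (Peng, 2026, Theorem C).

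Two cases of the original analog assertion, read in terms of fractions, are neither proved nor refuted here. The first is that of sigmoids that are not regular. The second is that of sigmoids with a zero limit, such as the logistic map, when $\theta=0$ is imposed. There the origin violates general position for every $W$. It would also be useful to know how large the gain must be as $n$ grows, and the least $n$ for which Theorem 2.2(a) holds.
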